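\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}[1]{\boldsymbol{#1}}
\newcommand{\hA}{\h{A}}
\newcommand{\hB}{\h{B}}
\newcommand{\hD}{\h{D}}
\newcommand{\hE}{\h{E}}
\newcommand{\hH}{\h{H}}
\newcommand{\hM}{\h{M}}
\newcommand{\hX}{\h{X}}
\newcommand{\hx}{\h{x}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\vect}{\mathrm{vec}}
\DeclareMathOperator{\rk}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exact Identification Thresholds for Multi-Term\\ Reduced-Rank Matrix Autoregressive Models}
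\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} The reduced-rank matrix autoregressive (RRMAR) model of \cite{xiao2026} describes a $d_1\times d_2$ time series by one bilinear term, with coefficient matrices of ranks $k_1$ and $k_2$. Its extension to a sum of $r$ terms was left open, because the terms seemed to require additional identifying constraints. We show that the ranks alone identify the terms, and we find the exact number of terms for which they do so. For all dimensions, all ranks and all $r\le\min(d_1^2,d_2^2)$, the model is generically locally identifiable if and only if $r\le(d_1-k_1)^2+(d_2-k_2)^2+1$, with one classical $2\times2$ exception. When the dimensions are large relative to the ranks, identification extends much further: it holds if and only if the model has no more parameters than the unrestricted vector autoregression. In both cases, one term fewer gives global identification, and the individual terms then have asymptotically normal estimators. The proof also establishes the Abo--Ottaviani--Peterson conjecture for all tensor formats of order at least four, with sides at least three, whose volume exceeds a constant times the cube of the sum of the sides.

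\bigskip
\noindent{\bf Keywords:} Identifiability; Kronecker product; Matrix time series; Reduced-rank regression; Tensor rank

\section{Introduction}

A matrix time series records several variables for several units at each date. The matrix autoregressive (MAR) model of \cite{chen2021} predicts such a matrix by multiplying its lagged value on the left and on the right. \cite{xiao2026} required both coefficient matrices to have reduced rank. In their RRMAR model, a few composite indices of the past are loaded onto the present. High dimensional versions are studied by \cite{fan2025} and \cite{xu2026}.

One bilinear term describes one channel of transmission, and a sum of terms is the natural way to allow several. The obstacle is that unrestricted terms can be mixed by any invertible matrix without changing the process. The usual remedy makes the terms orthogonal \citep{li2021,bauer2026}. This selects a representation, but not the channels that generated the data, and the mixing destroys their low ranks. \cite{xiao2026} formulated the multi-term RRMAR model, noted that it calls for identifiability constraints, and deferred its study.

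Two kinds of general results apply to this problem. The first uses the ranks on one side only. Work on block term decompositions and structured matrix factorizations \citep{delathauwer2008,domanov2016,domanov2020} gives generic uniqueness for $r\le\min(d_1^2,d_2^2)$ when $r\le\max_i(d_i-k_i)^2$; see \cite{johnston2023} for algorithms. The second uses symmetry. If one term has $p$ parameters, a theorem of \cite{blomenhofer2023} gives local identifiability for $r\le d_1^2d_2^2/p-p$. This stops $p$ terms short of the parameter count, and is empty when $p\ge d_1d_2$.

We obtain the exact thresholds. Theorem~\ref{thm:few} shows that the rank deficiencies of the two sides add. It holds for all dimensions and ranks, over the whole range $r\le\min(d_1^2,d_2^2)$ in which multi-term MAR models are ordinarily considered. Theorem~\ref{thm:many} treats larger $r$ when the ranks are small relative to the dimensions. It shows that not a single term of the parameter count is lost.

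The case $k_1=k_2=1$ is already a well-known question, that of the dimension of the set of fourth order tensors of a given rank. \cite{abo2009} conjectured the answer for all tensor formats. For cubical formats it is known at order three \citep{lickteig1985} and for side two \citep{catalisano2011}, and small formats have been checked by computer \citep{chiantini2014}. The general bounds we know of leave a gap that grows with the side. Our argument closes it for all but finitely many cubical formats.

The proofs draw on three existing ideas: the splitting of tangent spaces in \cite{abo2009}, toric degeneration as in \cite{draisma2008}, and the stabilization argument of \cite{adlandsvik1987} and \cite{blomenhofer2023}. The last argument needs spare room in the ambient space, which is why it misses the threshold. Our main new step is a degeneration that breaks small pieces, of all dyadic sizes, off the tangent spaces. The room needed by each large piece is then filled by smaller ones. We pass from local to global identification by a theorem of \cite{massarenti2024}.

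Section~\ref{sec:model} sets out the model and a necessary order condition. Section~\ref{sec:id} states the identification theorems, Section~\ref{sec:est} treats estimation, and Section~\ref{sec:con} concludes. Appendix~I contains the proofs, and Appendix~II the extension to tensors.

\subsection{Notations}

We write $\vect(\cdot)$ for vectorization, $\|\cdot\|_F$ for the Frobenius norm, and $\hM'$ for the transpose, without conjugation. The vectors $\h e_1,\h e_2,\ldots$ are the standard basis. Subspaces are \emph{independent} if their sum is direct. A property is \emph{generic} if it holds outside a proper algebraic subset of the parameter space. For real parameters, such a subset has measure zero.

\section{Multi-Term Reduced-Rank MAR Model}\label{sec:model}

Let $d_i\ge2$ and $1\le k_i\le d_i$ for $i=1,2$. The $r$-term RRMAR model is
\begin{equation}\label{eq:model}
\hX_t=\sum_{j=1}^r\hA_1^{(j)}\hX_{t-1}\big(\hA_2^{(j)}\big)'+\hE_t,\qquad \rk\big(\hA_i^{(j)}\big)\le k_i,
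\end{equation}
where $\hX_t$ is $d_1\times d_2$, and $\hE_t$ is white noise whose vectorization has a nonsingular covariance matrix $\Sigma_e$. The series $\hx_t=\vect(\hX_t)$ is a VAR(1) with coefficient matrix
\begin{equation}\label{eq:phi}
\Phi=\Phi_1+\cdots+\Phi_r,\qquad \Phi_j=\hA_2^{(j)}\otimes\hA_1^{(j)}.
\end{equation}
We assume that $\Phi$ has spectral radius less than one. The law of the causal solution determines $\Phi$, and depends on the coefficient matrices only through $\Phi$. A nonzero $\Phi_j$ determines its two factors up to reciprocal scalars. The question is therefore whether $\Phi$ determines $\Phi_1,\ldots,\Phi_r$.

We call the model \emph{identifiable} if, for generic coefficient matrices, \eqref{eq:phi} is the only such decomposition of $\Phi$ up to the order of the terms. We call it \emph{locally identifiable} if the decomposition is generically isolated. By the constant rank theorem, this means that the map $(\Phi_1,\ldots,\Phi_r)\mapsto\Phi$ generically has an injective derivative \citep{rothenberg1971}. Otherwise a generic $\Phi$ in the model has a continuum of decompositions.

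Put
\[
n_i=d_i^2,\qquad q_i=d_i-k_i,\qquad p_i=n_i-q_i^2,\qquad p=p_1+p_2-1,\qquad N=n_1n_2.
\]
Each term has $p$ free parameters. Rearranging the entries of $\Phi$ gives the $n_1\times n_2$ matrix $\sum_j\vect(\hA_1^{(j)})\vect(\hA_2^{(j)})'$, which has rank at most $r$. For $r\le\min(n_1,n_2)$, such matrices form a set of dimension $r(n_1+n_2-r)$. Hence local identifiability requires the \emph{order condition}
\begin{equation}\label{eq:order}
\begin{cases}
r\le q_1^2+q_2^2+1,&\text{if } r\le\min(n_1,n_2),\\
rp\le N,&\text{if } r\ge\min(n_1,n_2).
\end{cases}
\end{equation}
The first line has a direct interpretation. Apart from scaling, a matrix that mixes the terms has $r(r-1)$ free entries. Preserving the ranks imposes $q_1^2+q_2^2$ equations for each term. The difficulty is to decide whether these equations are independent.

\section{Identification of the Terms}\label{sec:id}

Every VAR(1) coefficient matrix is a sum of at most $\min(n_1,n_2)$ unrestricted Kronecker products. Our first result covers this range of $r$, without any condition on the dimensions or ranks.

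\begin{theorem}\label{thm:few}
Let $r\le\min(d_1^2,d_2^2)$.
\begin{enumerate}
\item[(i)] Model \eqref{eq:model} is locally identifiable if and only if
\[
r\le(d_1-k_1)^2+(d_2-k_2)^2+1,
\]
except that it is not locally identifiable for $(d_1,d_2,k_1,k_2,r)=(2,2,1,1,3)$.
\item[(ii)] It is identifiable if $r\le(d_1-k_1)^2+(d_2-k_2)^2$ and $r<\min(d_1^2,d_2^2)$.
\end{enumerate}
\end{theorem}

Deleting a term preserves local identifiability. So when $q_1^2+q_2^2+1<\min(n_1,n_2)$, part (i) decides every value of $r$.

As an illustration, \cite{xiao2026} forecast a $10\times8$ panel of economic indicators with ranks $(5,2)$. The one-sided bound guarantees 36 terms of these ranks, and the bound of \cite{blomenhofer2023} guarantees none. By Theorem~\ref{thm:few}, 61 terms are identifiable, 62 are locally identifiable, and 63 are not.

When the ranks are small, the order condition allows many more than $\min(n_1,n_2)$ terms. The matrices $\hA_i^{(1)},\ldots,\hA_i^{(r)}$ are then linearly dependent, and the argument for Theorem~\ref{thm:few} no longer applies. The order condition is nevertheless sufficient.

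\begin{theorem}\label{thm:many}
There is an absolute constant $C$ with the following property. Suppose that $k_i\le d_i/3$ for $i=1,2$, and that, with $k=\min(k_1,k_2)$,
\begin{equation}\label{eq:large}
N\ge C\,p^3\left(\frac{\log_2(2k)}{k}\right)^2.
\end{equation}
Then, for every $r$, the matrices \eqref{eq:phi} form a set of dimension $\min(rp,N)$. In particular, the model is locally identifiable if and only if $rp\le N$. It is identifiable if $(r+1)p\le N$.
\end{theorem}

Condition \eqref{eq:large} holds for fixed ranks and all sufficiently large, comparable dimensions. It also allows the ranks to grow almost as fast as the dimensions. If $d_1=d_2=d$ and $k_1=k_2=k$, it holds once $d\ge64Ck\log_2^2(2k)$, and the largest locally identifiable number of terms is then exactly
\[
\left\lfloor\frac{d^4}{4kd-2k^2-1}\right\rfloor.
\]
The proof gives $C=5\times10^6$, which we have not tried to reduce. Theorem~\ref{thm:many} is thus a statement about large dimensions.

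\begin{remark}
Orthogonality is not a harmless normalization in an identifiable RRMAR model with $r\ge2$. Generic terms are not orthogonal, and no other decomposition satisfies the rank constraints. Imposing both requirements therefore misspecifies almost every such model.
\end{remark}

\begin{remark}\label{rem:unequal}
The sufficiency in Theorem~\ref{thm:few}(i) extends to terms with different positive ranks, provided that $k_1$ and $k_2$ bound these ranks. For a model with several lags, the process determines the coefficient matrix at each lag, and both theorems apply lag by lag.
\end{remark}

\section{Estimation and Asymptotics}\label{sec:est}

Given $\hX_1,\ldots,\hX_T$ and a positive definite weight matrix $\hat\Omega$, consider minimizing
\begin{equation}\label{eq:crit}
\sum_{t=2}^T(\hx_t-\Phi\hx_{t-1})'\hat\Omega(\hx_t-\Phi\hx_{t-1})
\end{equation}
over all $\Phi$ of the form \eqref{eq:phi}. The identity weight gives the multi-term version of the RR.LS estimator of \cite{xiao2026}. The inverse of a fitted separable covariance matrix gives a two-step version of their RR.CC estimator. Sums of low rank tensors need not form a closed set, so the existence of a minimizer has to be proved.

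Normalize $\|\hA_1^{(j)}\|_F=1$, and stack the vectorized coefficient matrices into $\h\alpha$. Near a generic point, $\h\alpha$ ranges over a manifold of dimension $rp$. Let the columns of $\h G$ be a basis of its tangent space, and define
\[
\hD=\frac{\partial\,\vect(\Phi)}{\partial\h\alpha'}\,\h G,\qquad \Gamma=\E(\hx_t\hx_t').
\]

\begin{theorem}\label{thm:clt}
Assume the conditions for identifiability in Theorem~\ref{thm:few}(ii) or in Theorem~\ref{thm:many}. Let the $\hE_t$ be i.i.d.\ with mean zero and nonsingular covariance $\Sigma_e$, and let $\hat\Omega$ converge in probability to a positive definite matrix $\Omega$. For generic stationary parameters and fixed dimensions, \eqref{eq:crit} has a minimizer with probability tending to one. After a choice of labels and signs,
\[
\sqrt T(\hat{\h\alpha}-\h\alpha)\Rightarrow N\left(\h0,\ \h G\hH^{-1}\hD'(\Gamma\otimes\Omega\Sigma_e\Omega)\hD\hH^{-1}\h G'\right),
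\]
where $\hH=\hD'(\Gamma\otimes\Omega)\hD$ is nonsingular.
\end{theorem}

When $\Omega=\Sigma_e^{-1}$, the covariance matrix reduces to $\h G\hH^{-1}\h G'$, the Gaussian information bound. The delta method gives the limiting distributions of the loading and composition spaces of each term.

\section{Conclusion}\label{sec:con}

Rank reduction removes the mixing ambiguity of the multi-term MAR model. For $r\le\min(d_1^2,d_2^2)$, counting parameters gives the exact condition for local identification in every case but one. For small ranks and large dimensions, it gives the exact condition for all $r$.

Three questions are not settled here. We do not treat $r>\min(d_1^2,d_2^2)$ when the order condition holds but the assumptions of Theorem~\ref{thm:many} fail. We do not decide global uniqueness at the last value of $r$ for which we prove local identifiability. Finally, Theorem~\ref{thm:clt} concerns the global minimizer, and does not supply an efficient algorithm for finding it.

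\clearpage
\section*{Appendix}

\noindent{\large\bf Appendix I: Proofs}

\bigskip
We work over $\C$, in a setting that also covers Appendix~II. Let $\cW$ be a finite dimensional vector space, and let $\cY$ be an irreducible closed algebraic cone of dimension $p_2$ that spans $\cW$. Write $T_{\hB}$ for its tangent space at a nonzero smooth point $\hB$. This space contains $\hB$. Define
\[
\cZ=\{\hA\otimes\hB:\ \hA\in\C^{a\times b},\ \rk(\hA)\le k,\ \hB\in\cY\}\subset\C^a\otimes\C^b\otimes\cW,
\]
and put $p_1=k(a+b-k)$, $p=p_1+p_2-1$ and $N=ab\dim\cW$. Then $\cZ$ is an irreducible closed cone of dimension $p$ that spans the ambient space. Up to a rearrangement of entries, model \eqref{eq:model} has $a=b=d_1$ and $k=k_1$, and $\cY$ consists of the $d_2\times d_2$ matrices of rank at most $k_2$.

For $k$-dimensional subspaces $U\subset\C^a$ and $V\subset\C^b$, a nonzero $\hA\in U\otimes V$, and a nonzero smooth point $\hB\in\cY$, let
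\begin{equation}\label{eq:tangent}
\cT(U,V,\hA,\hB)=(U\otimes\C^b+\C^a\otimes V)\otimes\hB+\hA\otimes T_{\hB}.
\end{equation}
The two summands meet in the line through $\hA\otimes\hB$, so this space always has dimension $p$. When $\hA$ has rank $k$, it is the tangent space of $\cZ$ at $\hA\otimes\hB$. The derivative of the addition map $f_r:\cZ^r\to\C^N$ has as its image the sum of $r$ tangent spaces.

The family \eqref{eq:tangent} is irreducible, and the dimension of a sum of its members is lower semicontinuous. Thus $r$ generic tangent spaces are independent as soon as \emph{some} $r$ members of the family are, even members with $\rk(\hA)=1$. The same holds for spanning the ambient space. In model \eqref{eq:model} the real parameters are Zariski dense in the complex ones, so generic conclusions over $\C$ apply to generic real parameters.

\begin{lemma}\label{lem:global}
Let $p_1,p_2\ge2$. If $r+1$ generic tangent spaces of $\cZ$ are independent, then the fibre of $f_r$ through a generic tuple consists of the permutations of that tuple.
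\end{lemma}

\begin{proof}
We use Theorem~1.5 of \cite{massarenti2024}. It concerns an irreducible projective variety of dimension $p-1$ that spans $\mathbb P^{N-1}$. It states that a generic sum of $r$ points has a unique decomposition, provided that $(r+1)p\le N$, the $(r+1)$-th secant variety has dimension $(r+1)p-1$, and the Gauss map, which sends a point to its tangent space, is generically finite.

Only the last condition needs checking. Suppose that $\hA\otimes\hB$ and $\tilde\hA\otimes\tilde\hB$ have the same tangent space \eqref{eq:tangent}. This space maps to zero in $(\C^{a\times b}/\C\hA)\otimes(\cW/\C\hB)$. Hence $\tilde\hA\in\C\hA$ or $\tilde\hB\in\C\hB$. In the second case, reduction modulo $\hB$ gives
\[
\tilde\hA\otimes(T_{\hB}/\C\hB)=\hA\otimes(T_{\hB}/\C\hB)\ne0,
\]
so also $\tilde\hA\in\C\hA$. The first case is symmetric. The Gauss map is therefore generically injective.
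\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:few}]
Necessity is \eqref{eq:order}. When $(d_1,d_2,k_1,k_2)=(2,2,1,1)$, the terms are rank one $2\times2\times2\times2$ tensors. Sums of three of them form a set of dimension 14 rather than 15 \citep[see][]{abo2009}. Sums of at most two are generically unique by Kruskal's criterion \citep{sidiropoulos2000}. We exclude this format from now on.

By Lemma~\ref{lem:global}, both remaining assertions follow if generic tangent spaces are independent for
\[
r=\min(n_1,\,n_2,\,q_1^2+q_2^2+1).
\]

\emph{Step 1: a partition of the terms.} We may exchange the two modes. Writing $d=d_1$ and $q=q_1$, we claim that there are positive integers $s_1,\ldots,s_t$ with
\begin{equation}\label{eq:partition}
s_1+\cdots+s_t=r,\qquad t\le d,\qquad q\le s_i\le d,\qquad (q+1)s_i\le r.
\end{equation}
If $r=\min(n_1,n_2)$, arrange that $r=d^2$, and take $t=s_i=d$.

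Otherwise, arrange that $q_1\le q_2$, and that $d_1\ge d_2$ if $q_1=q_2$. Then $2q^2+1\le r<d^2$. The claim is immediate for $q=0$, so let $q\ge1$. The equality $d=q+1$ would force $q=1$, $d=2$, $r=3$, $q_2=1$ and $d_2=2$, which is the excluded format. Hence $d\ge q+2$, and
\[
t:=\min(d,\lfloor r/q\rfloor)\ge q+2.
\]
Write $r=ts+e$ with $0\le e<t$, so that $s\ge q$. Take $e$ parts equal to $s+1$ and the others equal to $s$. We have $(q+1)s\le r$. If $e>0$, then also
\[
r\ge(q+2)s+1\ge(q+1)(s+1).
\]
When $t=d$, the parts are at most $d$ because $r<d^2$. When $t=\lfloor r/q\rfloor$, they are at most $q+1\le d$ because $r<qt+q\le(q+1)t$. This proves \eqref{eq:partition}.

\emph{Step 2: splitting by rows.} Index the terms by the integers modulo $r$, and divide them into consecutive groups of sizes $s_1,\ldots,s_t$. Let $i(j)$ be the group containing $j$, and let $h=\max_i s_i$. Since $(q+1)h\le r$, the indices $j,j+h,\ldots,j+qh$ have mutual cyclic distances at least $h$. They therefore lie in different groups. Thus
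\[
I_j=\{i(j+h),\ldots,i(j+qh)\}
\]
has $q$ elements and does not contain $i(j)$. Each $i\le t$ belongs to exactly $qs_i$ of the sets $I_j$.

In \eqref{eq:tangent}, take $U_j=\mathrm{span}\{\h e_i:i\notin I_j\}$ and $\hA_j=\h e_{i(j)}\otimes\h v_j$, with $0\ne\h v_j\in V_j$. The $j$-th space is then the direct sum of its components in the rows $\h e_i\otimes\C^d\otimes\cW$. Its component in row $i$ is
\begin{equation}\label{eq:row}
\begin{cases}
V_j\otimes\hB_j,& i\in I_j,\\
\C^d\otimes\hB_j+\h v_j\otimes T_{\hB_j},& i=i(j),\\
\C^d\otimes\hB_j,&\text{otherwise}.
\end{cases}
\end{equation}
For each row, independence of these components is a Zariski open condition on the irreducible space of parameters $(V_j,\h v_j,\hB_j)_j$. Finitely many nonempty open subsets of an irreducible space intersect. It therefore suffices to obtain independence in each row, and we may use different parameters for different rows.

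\emph{Step 3: one row.} Take the $\hB_j$ generic. They are linearly independent, because $\cY$ spans $\cW$ and $r\le n_2$. This settles the rows $i>t$.

Fix $i\le t$. For the members of group $i$, let the $\h v_j$ be $\h e_1,\ldots,\h e_{s_i}$. For each of the $qs_i$ indices with $i\in I_j$, let $V_j$ be the coordinate subspace that omits a cyclic interval of length $q$ in $\{1,\ldots,s_i\}$. Use each starting point $q$ times. Every coordinate $l\le s_i$ is then omitted exactly $q^2$ times.

The spaces \eqref{eq:row} now split along the cells $\h e_l\otimes\cW$. A cell with $l>s_i$ contains $r$ independent lines $\C\hB_j$. A cell with $l\le s_i$ contains one space $T_{\hB_j}$, of codimension $q_2^2$, together with
\[
r-1-q^2\le q_2^2
\]
lines through other generic points of $\cY$. These are independent, since a generic point of $\cY$ lies outside any given proper subspace.
\end{proof}

Step 3 remains valid when each $\hB_j$ is generic of some positive rank at most $k_2$. Independence also survives replacing $U_j$ and $V_j$ by subspaces that contain $\h e_{i(j)}$ and $\h v_j$. This proves the first assertion of Remark~\ref{rem:unequal}.

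\bigskip
Theorem~\ref{thm:many} will follow from a more general statement.

\begin{proposition}\label{prop:main}
Suppose that a connected algebraic group $G_0$ acts irreducibly on $\cW$ and preserves $\cY$. Suppose also that $a,b\ge3k$, that $p_2\ge p_1$, and that \eqref{eq:large} holds with $C=5\times10^6$. Then the sum of $r$ generic tangent spaces of $\cZ$ has dimension $\min(rp,N)$, for every $r$.
\end{proposition}

We need two lemmas. The first adapts the stabilization argument of \cite{blomenhofer2023} to subspaces of different dimensions. Its useful feature is that small subspaces need little spare room, and lines need none.

\begin{lemma}\label{lem:pack}
Let a connected algebraic group $G$ act irreducibly on $\cV$. Fix finitely many subspaces of $\cV$, called models, whose dimensions sum to at most $S$. Let $W_1,\ldots,W_n$ be a list of nonzero models, with repetitions allowed, and put $w_j=\dim W_j$. If
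\begin{equation}\label{eq:pack}
\sum_{i<j}w_i+(w_j-1)S<\dim\cV\qquad\text{for every }j,
\end{equation}
then $g_1W_1,\ldots,g_nW_n$ are independent for generic $g_1,\ldots,g_n\in G$.
\end{lemma}

\begin{proof}
Suppose not. After a common translation, some $W=W_j$ has nonzero intersection with $L_0=\sum_{i<j}g_iW_i$ for generic $g_i$. Let $L_t$ be the sum of $L_0$ and $t$ further generic translates of every model. Let $e_t$ be the generic dimension of $W\cap L_t$. Since $1\le e_0\le e_1\le\cdots\le w_j$, we have $e_t=e_{t+1}$ for some $t\le w_j-1$.

Let $\h g$ denote the tuple of group elements that defines $L_t$. Adding one generic translate of any model does not enlarge $W\cap L_t(\h g)$. Consequently, replacing one entry of a generic $\h g$ by another generic element does not change this intersection. Indeed, the old and new intersections both equal the intersection with the sum that includes both translates.

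Replacing the entries one at a time shows that $W\cap L_t(\h g)$ is the same nonzero subspace for all generic $\h g$. Now consider the vectors that belong to $L_t(\h g)$ for generic $\h g$. They form a $G$-invariant subspace, which we have just shown to be nonzero. By irreducibility it equals $\cV$, so $L_t(\h g)=\cV$ generically. But $\dim L_t\le\sum_{i<j}w_i+(w_j-1)S$, which contradicts \eqref{eq:pack}.
\end{proof}

Next we construct the degeneration. Divide the coordinates of $\C^a$ into three groups of sizes $a_1,a_2,a_3$, as equal as possible. Divide those of $\C^b$ likewise into groups of sizes $b_1,b_2,b_3$. All six sizes are at least $k$. The ambient space splits into nine \emph{blocks}
\[
\cV_{il}=\C^{a_i}\otimes\C^{b_l}\otimes\cW,\qquad 1\le i,l\le3.
\]
The connected group $G=\prod_i\mathrm{GL}_{a_i}\times\prod_l\mathrm{GL}_{b_l}\times G_0$ preserves the family \eqref{eq:tangent}, and acts irreducibly on each block.

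Let $D_\epsilon$ multiply the three blocks $\cV_{ii}$ by $\epsilon$ and fix the other six. Call a $p$-dimensional subspace \emph{admissible} if it satisfies two conditions. It is the direct sum of its intersections with the blocks, which we call its \emph{pieces}. It is also a limit of $D_\epsilon\cT_\epsilon$ as $\epsilon\downarrow0$, for some members $\cT_\epsilon$ of the family \eqref{eq:tangent}. Its \emph{load} is the $3\times3$ matrix of the dimensions of its pieces. We write $\h J_{il}=\h e_i\h e_l'$ for the $3\times3$ matrix units.

The group $G$ commutes with $D_\epsilon$, so translates of admissible spaces are admissible. The same invertible map $D_\epsilon$ is used for every space. Hence, by semicontinuity, the sum of $r$ generic tangent spaces has dimension at least that of the sum of any $r$ admissible spaces.

\begin{lemma}\label{lem:special}
Let $i,l,h\in\{1,2,3\}$ with $h\notin\{i,l\}$, and let $1\le\mu\le k$. There are admissible spaces $\cT^+$ and $\cT^-$ such that the piece of $\cT^+$ in $\cV_{il}$ has dimension $\mu^2$, and
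\[
\mathrm{load}(\cT^+)-\mathrm{load}(\cT^-)=\mu^2(\h J_{il}-\h J_{hh}).
\]
\end{lemma}

\begin{proof}
The family \eqref{eq:tangent} is invariant under scaling the row groups and the column groups. We may therefore take a fixed member $\cT$ and multiply each block $\cV_{\alpha\beta}$ by $\epsilon^{w_{\alpha\beta}}$, where
\[
w_{\alpha\beta}=1_{\{\alpha=\beta\}}+x_\alpha+y_\beta
\]
and the $x_\alpha,y_\beta$ are arbitrary real numbers. If the nine weights are distinct, the limit is admissible. Its piece in a block is the projection onto that block of the vectors in $\cT$ that vanish in all blocks of smaller weight.

We have $w_{il}+w_{hh}-w_{ih}-w_{hl}=\eta$, where $\eta=1+1_{\{i=l\}}$. This is the only constraint on these four weights. Choose
\[
w_{ih}=-0.1,\qquad w_{hl}=0.1,\qquad w_{il}=w_{hh}=\eta/2.
\]
Neither $x_i-x_h$ nor $y_l-y_h$ is then an integer. Taking the remaining $x_\alpha$ and $y_\beta$ large and generic therefore makes the other five weights larger and distinct. Small perturbations break the one tie in either direction. Let $\cT^+$ be the limit with $w_{il}<w_{hh}$, and $\cT^-$ the limit with $w_{hh}<w_{il}$. These two blocks are adjacent in the ordering, so the two loads agree in the other seven blocks.

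It remains to choose $\cT$ and to compute its pieces in $\cV_{il}$. Let $U$ be the column space of an $a\times k$ matrix whose parts in row groups $i$ and $h$ are $\h P$ and $\h R$, and whose third part is zero. Let $V$ be the column space of a $b\times k$ matrix whose parts in groups $l$ and $h$ are $\h Q$ and $\h S$, and whose third part is zero. Take $\h P,\h Q$ of rank $\mu$, and $\h R,\h S$ of rank $k$. Choose $\hA\in U\otimes V$ with a nonzero $(i,h)$ block.

A vector of $\cT$ that vanishes in $\cV_{ih}$ has the form $\hM\otimes\hB$, as one sees by reducing modulo $\hB$. Here $\hM\in U\otimes\C^b+\C^a\otimes V$. This means that $\h\xi'\hM\h\zeta=0$ whenever
\begin{equation}\label{eq:ann}
\h P'\h\xi_i+\h R'\h\xi_h=\h0,\qquad \h Q'\h\zeta_l+\h S'\h\zeta_h=\h0.
\end{equation}
Suppose that $\hM_{ih}=\h0$ and $\hM_{hl}=\h0$. Taking the third parts of $\h\xi$ and $\h\zeta$ to be zero gives
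\begin{equation}\label{eq:relation}
\h\xi_i'\hM_{il}\h\zeta_l+\h\xi_h'\hM_{hh}\h\zeta_h=0.
\end{equation}
Because $\h R$ and $\h S$ have rank $k$, every $\h\xi_i$ and every $\h\zeta_l$ extend to solutions of \eqref{eq:ann}. Taking $\h\xi_h=\h0$ in \eqref{eq:relation} shows that the columns of $\hM_{il}$ lie in the column space of $\h P$. Taking $\h\zeta_h=\h0$ shows that its rows lie in the column space of $\h Q$. Thus $\hM_{il}=\h P\h K\h Q'$ for some $k\times k$ matrix $\h K$.

Conversely, every $\h K$ occurs: take $\hM_{hh}=-\h R\h K\h S'$, and let the other seven blocks be zero. The piece of $\cT^+$ in $\cV_{il}$ therefore has dimension $\mu^2$. For $\cT^-$ we must also have $\hM_{hh}=\h0$, and then \eqref{eq:relation} forces $\hM_{il}=\h0$. Both loads sum to $p$, which proves the formula for their difference.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
It suffices to prove independence for $r=\lfloor N/p\rfloor$ and spanning for $r=\lceil N/p\rceil$. Let $r$ be either number. Put $\h\pi=(a_1,a_2,a_3)'/a$ and $\h\rho=(b_1,b_2,b_3)'/b$. Their entries are at least $1/5$, and the matrix of block dimensions is $N\h\pi\h\rho'$. We shall select $r$ admissible spaces whose total load is exactly
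\begin{equation}\label{eq:target}
\h\tau=N\h\pi\h\rho'+(rp-N)\h J_{11}.
\end{equation}

\emph{Step 1: ordinary types.} Choose $U$ inside row group $i$ and $V$ inside column group $l$. Then \eqref{eq:tangent} already splits into blocks, and is admissible. Its piece in $\cV_{\alpha\beta}$ has dimension
\[
kb_\beta1_{\{\alpha=i\}}+ka_\alpha1_{\{\beta=l\}}+\lambda1_{\{\alpha=i,\,\beta=l\}},\qquad \lambda=p_2-1-k^2.
\]
Since $p_2\ge p_1\ge5k^2$, we have $\lambda\ge0.6p_2\ge0.3p$.

Fix one such space for each $(i,l)$. If the $3\times3$ matrix $\h z$ gives the numbers of copies of these nine spaces, their total load is
\[
\mathcal L(\h z)=\lambda\h z+kb\,\h z\h1\h\rho'+ka\,\h\pi\h1'\h z,\qquad \h1=(1,1,1)'.
\]
Let $\|\cdot\|_1$ be the sum of the absolute entries. The maps $\h z\mapsto\h z\h1\h\rho'$ and $\h z\mapsto\h\pi\h1'\h z$ are commuting idempotents of norm one. Their four joint eigenprojections have norms at most $1,2,2,4$, and the corresponding eigenvalues of $\mathcal L$ are at least $\lambda$. Consequently,
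\begin{equation}\label{eq:inverse}
\mathcal L(\h\pi\h\rho')=p\,\h\pi\h\rho',\qquad \|\mathcal L^{-1}(\h z)\|_1\le\frac{30}{p}\|\h z\|_1.
\end{equation}

\emph{Step 2: special types.} Set
\[
\ell=1+\lfloor\log_2k\rfloor,\qquad m=\lceil132\,\ell p^2/k^2\rceil.
\]
Since $p\ge k^2$, we have $m\ge132p$. There are twelve triples $(i,l,h)$ in Lemma~\ref{lem:special}. For each triple, use the spaces $\cT^+$ with $\mu=1,2,4,\ldots,2^{\ell-1}$, and the space $\cT^-$ with $\mu=1$. Take $2m$ copies of each. Their total number $s=24(\ell+1)m$ satisfies $s+1\le6400\,\ell^2p^2/k^2$. By \eqref{eq:large},
\begin{equation}\label{eq:enough}
N\ge750\,p(s+1).
\end{equation}
Let $\h\sigma$ be the total load of these spaces, so that $\|\h\sigma\|_1=sp$.

\emph{Step 3: matching the load exactly.} Put $\h z=\mathcal L^{-1}(\h\tau-\h\sigma)$. Its entries sum to $r-s$. By \eqref{eq:target} and \eqref{eq:inverse},
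\[
\|\h z-(N/p)\h\pi\h\rho'\|_1\le30(s+1).
\]
Every entry of $\h\pi\h\rho'$ is at least $1/25$, so \eqref{eq:enough} shows that $\h z$ is nonnegative. Round each entry up or down, preserving the sum, and take that many ordinary spaces. We now have $r$ spaces. Their total load differs from $\h\tau$ by an integer matrix whose entries sum to zero and whose norm is at most $9p$.

Exchanging $\cT^+$ and $\cT^-$ with $\mu=1$ transfers one unit of load between $(i,l)$ and $(h,h)$, in either direction. These transfers join the diagonal blocks to each other, and join every other block to a diagonal one. Any two blocks are thus connected by at most three transfers. At most $27p$ exchanges make the total load equal to $\h\tau$.

If $rp>N$, discard $rp-N<p$ of the one-dimensional pieces in $\cV_{11}$. In either case, the dimensions of the remaining pieces in each block sum to at most the dimension of that block. The sum over all blocks is $\min(rp,N)$. Since $m\ge28p$, every block still contains at least $m$ pieces of each dimension $1,4,16,\ldots,4^{\ell-1}$.

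\emph{Step 4: packing each block.} We have used at most $9+12(\ell+1)\le33\ell$ types of spaces. In any one block, their pieces therefore serve as the models of Lemma~\ref{lem:pack}, with $S=33\ell p$. List the nonzero pieces in that block in decreasing order of dimension. Condition \eqref{eq:pack} holds for every line, because the total dimension fits in the block.

Consider a piece of dimension $w$, where $2\le w\le p$. Let $\mu$ be the largest of $1,2,\ldots,2^{\ell-1}$ with $\mu^2<w$. Either $\mu^2\ge w/4$ or $\mu>k/2$. In both cases $\mu^2\ge wk^2/(4p)$. The pieces later in the list have total dimension at least
\[
m\mu^2\ge33\ell p\,w=wS.
\]
Thus \eqref{eq:pack} holds for this piece too.

By Lemma~\ref{lem:pack}, translating the $r$ admissible spaces by generic elements of $G$ makes the retained pieces in this block independent. A generic choice does so for all nine blocks at once. The sum of the translated spaces then has dimension $\min(rp,N)$, as required.
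\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Label the modes so that $p_1\le p_2$. The function $\log_2(2k)/k$ is nonincreasing on the positive integers, so \eqref{eq:large} also holds with $k_1$ in place of $k$. Apply Proposition~\ref{prop:main} with $a=b=d_1$ and $G_0=\mathrm{GL}_{d_2}\times\mathrm{GL}_{d_2}$. This gives the generic rank of the derivative of $f_r$, and hence the dimension of its image. The last assertion follows from Lemma~\ref{lem:global}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The preceding proofs give uniqueness among complex decompositions. Let $\mathcal S$ be the Zariski closure of $f_r(\cZ^r)$. A dominant, generically finite map between complex varieties is a finite unramified covering over a dense open subset of its target. Hence, over a smooth dense open subset of $\mathcal S$, the map $f_r$ is a covering with $r!$ sheets, one for each ordering of the terms.

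Fix a generic real tuple, with sum $\Phi$. Every point of $\mathcal S$ near $\Phi$ has exactly one decomposition near this tuple, and its other decompositions are permutations of that one. If the point is real, complex conjugation fixes this nearby decomposition, which is therefore real. Thus, near $\Phi$, the real model coincides with its closure and is an embedded manifold of dimension $rp$. After fixing labels and signs, it is smoothly parametrized by $\h\alpha$, with a smooth inverse. In particular, $\hD$ has full column rank.

Let $\tilde\Phi$ be the unrestricted VAR least squares estimator, and let $\hat\Gamma=T^{-1}\sum_t\hx_{t-1}\hx_{t-1}'$. The ergodic theorem and the martingale central limit theorem give $\hat\Gamma\to\Gamma$ in probability and
\[
\sqrt T\,\vect(\tilde\Phi-\Phi)\Rightarrow N(\h0,\Gamma^{-1}\otimes\Sigma_e).
\]
Up to an additive constant and a factor $T$, criterion \eqref{eq:crit} is the squared distance to $\vect(\tilde\Phi)$ in the metric $\hat\Gamma\otimes\hat\Omega$. With probability tending to one it has a minimizer $\hat\Phi$ over the closure of the model. Comparison with $\Phi$ shows that $\hat\Phi-\Phi=O_P(T^{-1/2})$. Thus $\hat\Phi$ lies in the manifold above with probability tending to one. Expanding the first order condition gives
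\[
\hat{\h\alpha}-\h\alpha=\h G\hH^{-1}\hD'(\Gamma\otimes\Omega)\vect(\tilde\Phi-\Phi)+o_P(T^{-1/2}),
\]
and the limiting distribution follows.
\end{proof}

\bigskip
\noindent{\large\bf Appendix II: Tensor Autoregressive Models}

\bigskip
For observations of order $K$, the multi-term model of \cite{li2021} has the coefficient matrix
\begin{equation}\label{eq:tenar}
\Phi=\sum_{j=1}^r\hA_K^{(j)}\otimes\cdots\otimes\hA_1^{(j)},
\end{equation}
where $\hA_i^{(j)}$ is $d_i\times d_i$. Without rank constraints, \eqref{eq:tenar} is a sum of rank one tensors of format $d_1^2\times\cdots\times d_K^2$. Proposition~\ref{prop:main} applies with or without the constraints.

\begin{theorem}\label{thm:tensor}
Let $C=5\times10^6$, and consider either of the following settings.
\begin{enumerate}
\item[(i)] The terms are those of \eqref{eq:tenar}, with $K\ge2$ and $\rk(\hA_i^{(j)})\le k_i$, where $1\le k_i\le d_i/3$. Put
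\[
N=\prod_id_i^2,\qquad p=\sum_ik_i(2d_i-k_i)-K+1,\qquad k=\min_ik_i,
\]
and assume \eqref{eq:large}.
\item[(ii)] The terms are rank one tensors of format $m_1\times\cdots\times m_K$, with $K\ge4$ and all $m_i\ge3$. Put $N=\prod_im_i$ and $p=\sum_im_i-K+1$, and assume $N\ge Cp^3$.
\end{enumerate}
Then the sums of $r$ terms form a set of dimension $\min(rp,N)$, for every $r$. A generic sum has a unique decomposition, up to order, if $(r+1)p\le N$.
\end{theorem}

\begin{proof}
In (i), take the matrix factor to be a mode with the smallest value of $k_i(2d_i-k_i)$, and let $\cY$ be the cone of products of the other modes. In (ii), take $k=1$, let $a$ and $b$ be the two smallest sides, and let $\cY$ be the cone of rank one tensors on the remaining sides. In both cases $p_2\ge p_1$, and a product of general linear groups acts irreducibly on $\cW$ and preserves $\cY$. The conclusions follow from Proposition~\ref{prop:main} and Lemma~\ref{lem:global}.
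\end{proof}

Part (ii) is the conclusion conjectured by \cite{abo2009} for these formats. In particular, a generic complex tensor of order $K$ and side $m$ has rank
\[
\left\lceil\frac{m^K}{K(m-1)+1}\right\rceil
\]
for all but finitely many pairs $(m,K)$ with $m\ge3$ and $K\ge4$.

\end{document}
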